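# Limits to convergence rates of posterior distributions for Pólya tree mixtures of normal densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location mixtures of normal densities are studied under a symmetric dyadic Pólya tree prior on $[0,1]$, the true mixing distribution being an arbitrary law on that interval. Let the tree parameters at level $m$ be of order $m^r$, $r\ge0$. If the scale has a prior on $(0,\sigma_2]$ with a positive continuous density near the true value, the worst-case Hellinger rate of the posterior is exactly $(\ln n)^{(r+3)/2}(n\ln\ln n)^{-1/2}$: it holds uniformly, and any faster sequence fails, along a subsequence, at a Baire-generic truth. If the scale is known, the worst-case rate is $(\ln n)^{(r+2)/2}n^{-1/2}$, up to a factor $(\ln\ln n)^{\pm1/2}$. For parameters of order $2^{rm}$, $r>0$, it is $n^{-1/(2+r)}$ in both cases. With unknown scale, each of these trees is therefore slower in the worst case than a Dirichlet process.

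## 1. Introduction

Let $\phi_\sigma$ be the density of the centred normal law $\mathcal N_\sigma$ with standard deviation $\sigma$, and put

$$f_{F,\sigma}(x)=\int\phi_\sigma(x-\theta)\,dF(\theta),\qquad x\in\mathbb R .$$

Let $\mathcal M$ be the set of probability measures on $[0,1]$, with the weak topology. The data $X^n=(X_1,\dots,X_n)$ are i.i.d. from $f_0=f_{F_0,\sigma_0}$, where $F_0\in\mathcal M$ and $\sigma_0>0$ is fixed. The pair $(F,\sigma)$ has prior $\pi=\Pi\times\mu$. We call the scale *known* if $\mu=\delta_{\sigma_0}$. We call it *unknown* if $\mu$ is a law on $(0,\sigma_2]$ with a positive continuous density near $\sigma_0$. No condition is placed on $\mu$ near zero.

For Dirichlet process priors and a scale bounded away from zero, Ghosal and van der Vaart (2001) obtained Hellinger rates as fast as $(\ln n)/\sqrt n$. Scricciolo (2001) allowed $\sigma\in(0,\sigma_2]$ at the price of a power of $n$, which was later removed (Scricciolo, 2011). For known scale, the minimax rate is now known to be $\{\ln n/(n\ln\ln n)\}^{1/2}$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026).

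Scricciolo (2001) suggested that her rates might be improved by using a Pólya tree instead of the Dirichlet process. We determine how far this can go. Rates for Pólya trees with direct observations are given by Castillo (2017). Truncated trees are used as mixing priors by Yekutieli and Weinstein (2019), and their consistency is studied by Shenoy and Weinstein (2026). We know of no published rates for the mixture density.

A *cell* of level $m$ is a dyadic subinterval of $[0,1]$ of length $2^{-m}$. The two halves of a cell $v$ are $v_0,v_1$, and $F_v=F(\cdot\mid v)$. Under the Pólya tree $\Pi$ the variables $Y_v=F_v(v_0)$ are independent, and $Y_v\sim\mathrm{Beta}(a_v,a_v)$, where $a_v=a_m$ if $v$ has level $m-1$. We consider

$$\text{(P)}\quad a_m\asymp m^r,\ \ r\ge0,\qquad\qquad\text{(G)}\quad a_m\asymp2^{rm},\ \ r>0 .$$

These include the customary $a_m=m^2$ of Lavine (1992) and the $a_m=8^m$ of Barron *et al.* (1999).

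Write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$, and let $d_H$ alone stand for $d_H(f_{F,\sigma},f_0)$. A sequence $\varepsilon_n$ is a *uniform rate* if, for some $K$,

$$\sup_{F_0\in\mathcal M}E_{F_0}\,\pi(d_H>K\varepsilon_n\mid X^n)\to0 .$$

It is a *generic lower bound* if, for every sequence $\delta_n=o(\varepsilon_n)$, the relation

$$\liminf_{n\to\infty}E_{F_0}\,\pi(d_H\le\delta_n\mid X^n)=0$$

holds for all $F_0$ in a dense $G_\delta$ subset of $\mathcal M$.

Both properties will be read from the function $\Phi_{F_0}(\varepsilon)=-\ln\pi(d_H\le\varepsilon)$, through the following form of results of Ghosal *et al.* (2000) and Castillo (2008, Lemma 1). Constants $c,C$ may change from line to line and never depend on $F_0$.

**Theorem 1.1.** *There are $\varepsilon_0,C_0>0$ such that the following holds for any prior on $\mathcal M\times(0,\sigma_2]$.*

*(a) Suppose that $\varepsilon_n\to0$, $n\varepsilon_n^2\ge(\ln n)^2$, and $\Phi_{F_0}(\varepsilon_n)-\Phi_{F_0}(2^j\varepsilon_n)\lesssim jn\varepsilon_n^2$ for all $j\ge1$ and all $F_0$ in a given set. Then $\varepsilon_n$ is a rate, uniformly over that set.*

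*(b) For $\varepsilon\le\varepsilon_0$ with $\Phi_{F_0}(\varepsilon)<\infty$, and any $\delta>0$,*

$$E_{F_0}\,\pi(d_H\le\delta\mid X^n)\le\frac{C_0}{n\varepsilon^2}+\exp\{C_0n\varepsilon^2+\Phi_{F_0}(\varepsilon)-\Phi_{F_0}(\delta)\}.$$

*Proof.* Both $\int f_0\ln(f_0/f)$ and $\int f_0\ln^2(f_0/f)$ are at most $\int(f-f_0)^2/f$. By Lemma A.1, this is $O(\varepsilon^2)$ on $\{d_H\le\varepsilon\}$. Jensen's and Chebyshev's inequalities (Ghosal *et al.*, 2000, Lemma 8.1) then show that the integrated likelihood ratio exceeds $\exp\{-C_0n\varepsilon^2-\Phi_{F_0}(\varepsilon)\}$, except with probability $C_0/(n\varepsilon^2)$. Fubini's theorem gives (b).

The mixtures with $|\sigma/\sigma_0-1|\le0.1$ have Hellinger $\varepsilon$-entropy $O(\ln^2(1/\varepsilon))$ (Ghosal and van der Vaart, 2001, Theorem 3.1). Combine the resulting tests (Ghosal *et al.*, 2000, Theorem 7.1) with that of Lemma A.1(i). For large $K$, this gives tests whose level tends to zero and whose type II error is at most $e^{-cnd_H^2}$ when $d_H>K\varepsilon_n$. Apart from the exceptional events, the shell $\{2^j\varepsilon_n<d_H\le2^{j+1}\varepsilon_n\}$ thus has expected posterior mass at most $\exp\{(Cj-c4^j)n\varepsilon_n^2\}$. Summation gives (a). □

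Section 2 treats the unknown scale, where $\Phi_{F_0}$ can acquire a fixed fraction of its largest possible value within a bounded number of halvings of $\varepsilon$. Section 3 shows that under (P) this cannot happen when the scale is known. Lemmas are collected in the Appendix.

Throughout, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$. For a signed measure $\Delta$ on $[0,1]$ we put $\|\Delta\|_0=(\int f_{\Delta,\sigma_0}^2/f_0)^{1/2}$. Then $|\Delta([0,1])|\le\|\Delta\|_0\lesssim\|\Delta\|_{TV}$, and Lemma A.1 gives

$$d_H(f_{F,\sigma_0},f_0)\le\|F-F_0\|_0\lesssim d_H(f_{F,\sigma_0},f_0).\tag{1.1}$$

## 2. Convergence rates of posteriors for mixtures with unknown scale

Atoms are expensive under a Pólya tree. With unknown scale, the posterior can avoid this expense by taking $\sigma<\sigma_0$ and smoothing every atom of $F_0$. A very small atom at an endpoint cannot be smoothed inside $[0,1]$, and so it creates a bias. The lower bound below comes from the sample sizes at which the posterior still prefers this bias to the cost of all the atoms.

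**Theorem 2.1.** *Assume (P) and let the scale be unknown. Then*

$$\varepsilon_n=\frac{(\ln n)^{(r+3)/2}}{\sqrt{n\ln\ln n}}$$

*is both a uniform rate and a generic lower bound.*

*Proof.* **Step 1: the upper bound.** We match moments as in Ghosal and van der Vaart (2001). Let $L=\ln(1/\varepsilon)$, and choose $N\asymp L/\ln L$ with $N^{-N/5}\le\varepsilon/4$. By Carathéodory's theorem, some law in $\mathcal M$ with at most $N+1$ atoms has the same first $N$ moments as $F_0$. By Lemma A.2(i), its mixture is within $\varepsilon/4$ of $f_0$.

Take $m\asymp L$ with $2^{-m}\le\varepsilon^2$. Replace each atom by $F_u$, where $u$ is the cell of level $m$ containing it. This moves the mixture by $O(\varepsilon^2)$. Apply Lemma A.3(ii) with $t=\varepsilon^3$, require $|\sigma-\sigma_0|\le\varepsilon^2$, and use Lemma A.2(iii). For small $\varepsilon$ we obtain

$$\sup_{F_0}\Phi_{F_0}(\varepsilon)\lesssim NL\sum_{j\le m}a_j\lesssim\frac{L^{r+3}}{\ln L}.\tag{2.1}$$

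This also holds for known scale. By Theorem 1.1(a), $\varepsilon_n$ is a uniform rate.

**Step 2: combs.** Fix a power of two $\eta\le1/4$, let $k$ be a large power of two, and put $\theta_i=(i+\frac13)/k$ for $\eta k\le i<k$. A *comb* is a law $A$ on $S=\{0\}\cup\{\theta_i\}$ that gives mass at least $k^{-2}$ to each $\theta_i$. Write $f_A=f_{A,\sigma_0}$ and

$$E_k=k(k\ln k)^{r+2}.$$

Lemma A.4 provides a constant $B_0$ such that

$$\Pi\big(d_H(f_{F,\sigma_0},f_A)\le k^{-B_0k}\big)\le e^{-cE_k}.\tag{2.2}$$

Call a comb *admissible* if $w=A(\{0\})$ lies in $[e^{-Tk},2e^{-Tk}]$, where $T$ is a constant fixed in Step 4. Put $s_1=\exp(-k\sqrt{\ln k})$ and

$$D(A)=\inf\{d_H(f_{F,\sigma},f_A):F\in\mathcal M,\ 0<\sigma^2\le\sigma_0^2-s_1^2\}.$$

We write $s^2=|\sigma_0^2-\sigma^2|$, so that $f_A=f_{A*\mathcal N_s,\sigma}$ when $\sigma\le\sigma_0$. All the estimates below hold for $k$ large, uniformly over admissible combs.

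Let $Q(t)=\prod_i(1-t/\theta_i)$. On $[0,1]$ we have $|Q(t)|\le\eta^{-k}|t-\theta_i|$ for each $i$. Suppose that $R$ is a product of factors $(1-t/z)^2$ with $z>0$, and let $V=t(1-t)R$. Then $V\ge0$ on $[0,1]$ and $V\le0$ elsewhere. For $t>0$ we have $R(-t)\ge\max\{1,R(t)\}$, so $V(t)+V(-t)\le-t^2$. Hence

$$\int V\,d\mathcal N_s\le-s^2/2.\tag{2.3}$$

**Step 3: a scale close to $\sigma_0$ must be extremely close.** Suppose that $\sigma^2>\sigma_0^2-s_1^2$ and $d_H(f_{F,\sigma},f_A)=\varepsilon\le\varepsilon_0$. We claim that $s^2\le k^{Ck}\varepsilon$, with $C$ independent of $T$.

Let $\sigma>\sigma_0$. The polynomial $P=\prod_{z\in S}(t-z)$ satisfies

$$|P(t)|\ge(2k)^{-k}\operatorname{dist}(t,S),\qquad t\in\mathbb R.\tag{2.4}$$

The density of $F*\mathcal N_s$ is at most $1/s$, so at least half of its mass lies at distance $s/(4k)$ or more from $S$. Lemma A.2(ii) gives $\int P^2\,d(F*\mathcal N_s)\le k^{Ck}\varepsilon$, and the claim follows.

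Let $\sigma<\sigma_0$, so that $s<s_1$. With $V=t(1-t)Q^4$, (2.3) gives

$$\int V\,d(A*\mathcal N_s)\le-ws^2/2+3\eta^{-4k}s^4\le-ws^2/4,$$

whereas $\int V\,dF\ge0$. Since $w\ge k^{-k}$ and $\|V\|_\infty\le k^k$, Lemma A.2(ii) again gives the claim.

By Lemma A.2(iii) and (2.2), for every sufficiently large constant $B_1$, independent of $T$,

$$\pi\big(d_H(f_{F,\sigma},f_A)\le k^{-B_1k},\ \sigma^2>\sigma_0^2-s_1^2\big)\le e^{-cE_k}.\tag{2.5}$$

We take $B_1$ so large that also $3(2k)^{2Ck}k^{-B_1k}\le1$, with $C$ the constant of Lemma A.2(ii).

**Step 4: $D(A)\le k^{-B_1k}$.** Take $s=k^{-2}$. Let $G$ be the convolution of $A$ with $\mathcal N_s$ conditioned on $[-1/(2k),1/(2k)]$. Then $\|G-A*\mathcal N_s\|_{TV}\le4e^{-k^2/8}$. Only the atom at zero sends mass outside $[0,1]$, and $G$ has density at least $c$ on the set $I(s)$ of Lemma A.5.

Let $J_1=\lceil6B_1\rceil$. If $V$ has degree at most $J_1k$ and $V\ge0$ on $[0,1]$, then Lemma A.5 and (A.1) give

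$$\int V\,dG\ge\big\{c\,e^{-C_1J_1k}(3J_1k^2)^{-3J_1}-2e^{-Tk}C^{J_1k}\big\}\|V\|_\infty .$$

Fix $T$ so large that the expression in braces is positive. By separation, the first $J_1k$ moments of $G$ are then those of some $F\in\mathcal M$. Lemma A.2 yields

$$D(A)\le k^{-J_1k/5}+2e^{-k^2/16}\le k^{-B_1k}.$$

By the definition of $D(A)$, every mixture within $D(A)/2$ of $f_A$ belongs to the event in (2.5). Therefore

$$\Phi_A(D(A)/2)\ge cE_k.\tag{2.6}$$

**Step 5: $D(A)\ge k^{-B_2k}$ for a constant $B_2$.** Let $V=t(1-t)Q^2(1-t)^{2Jk}$, with $J$ an integer. We have $V\le\eta^{-2k}e^{-\eta Jk}(t-\theta_i)^2$ on $[\eta/2,1]$, $V\le1$ on $[0,\eta/2]$, and $V\le-4^{Jk}$ on $(-\infty,-1]$. For a standard normal variable $\xi$, it follows that

$$EV(\theta_i+s\xi)\le\eta^{-2k}e^{-\eta Jk}s^2+\Pr(s\xi\ge\eta/2)-4^{Jk}\Pr(s\xi\ge2).$$

If $s^{-2}\le Jk/2$, then $\Pr(s\xi\ge2)\ge4^{-Jk}$, and the last two terms have a nonpositive sum. Otherwise,

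$$\Pr(s\xi\ge\eta/2)\le e^{-\eta^2/(8s^2)}\le16\eta^{-2}s^2e^{-\eta^2Jk/32}.$$

Thus, if $J$ is large in terms of $T$ and $\eta$, then $EV(\theta_i+s\xi)\le ws^2/4$ for all $i$ and all $s>0$. By (2.3), $\int V\,d(A*\mathcal N_s)\le-ws^2/4$, while $\int V\,dF\ge0$ for $F\in\mathcal M$. Lemmas A.1(i) and A.2(ii) give $D(A)\ge ws_1^2k^{-CJk}\ge k^{-B_2k}$.

**Step 6: a slightly larger ball is cheap.** Let $A_0$ be any comb with mass $2e^{-Tk}$ at zero and at least $2k^{-2}$ at each $\theta_i$. Let $U$ be uniform on $\{\theta_i:k/4\le i<3k/4\}$, and set

$$A_{j+1}=(1-k^{-3})A_j+k^{-3}U,\qquad0\le j<k^2 .$$

These combs are admissible and lie within $2/k$ of $A_0$ in total variation. Since $2^{k^2}k^{-B_2k}\to\infty$, Steps 4 and 5 imply that $D(A_j)\le2D(A_{j+1})$ for some $j$. Put $A'=A_j$, $A=A_{j+1}$ and $D=D(A)$. We prove that

$$\Phi_A(5D)=o(E_k).\tag{2.7}$$

Choose $F_*\in\mathcal M$ and $\sigma_*^2=\sigma_0^2-s_*^2$, with $s_*\ge s_1$, such that $d_H(f_{F_*,\sigma_*},f_{A'})\le3D$. By Lemma A.2(ii) and the choice of $B_1$,

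$$2\ge\int t^{2k}\,d(A'*\mathcal N_{s_*})\ge k^{-2}\Pr(\xi\ge1)\,(1-k^{-1}+s_*)^{2k}.$$

Hence $s_*\le k^{-2/3}$.

Let $\nu\in\mathcal M$ be the convolution of $U$ with $\mathcal N_{s_*}$ conditioned on $[-\frac14,\frac14]$. Then $\|\nu-U*\mathcal N_{s_*}\|_{TV}\le4e^{-k^{4/3}/32}\le D^2$. By joint convexity of $d_H^2$, the law $G=(1-k^{-3})F_*+k^{-3}\nu$ satisfies

$$d_H(f_{G,\sigma_*},f_A)\le3D .$$

Moreover, $G$ dominates $ck^{-4}$ times Lebesgue measure on $I(s_1)$. Put $J_2=\lceil5B_2\rceil$ and $N=J_2k$, so that $N^{-N/5}\le D$. Lemma A.5 gives

$$\int|V|\,dG\ge s_1^{4J_2}\|V\|_\infty\qquad(\deg V\le N).$$

Let $m$ be the least integer with $4N^22^{-m}<s_1^{4J_2}$. Then $m\lesssim k\sqrt{\ln k}$. Whatever the laws $F_u$ on the cells of level $m$, some convex combination of them has the same first $N$ moments as $G$. Indeed, otherwise separation gives a polynomial $V$ of degree at most $N$ with $\|V\|_\infty=1$ and $\int V\,dF_u\ge0>\int V\,dG$ for all $u$. Markov's inequality $\|V'\|_\infty\le2N^2$ then gives $V\ge-2N^22^{-m}$ on $[0,1]$. So $\int V\,dG\ge\int|V|\,dG-4N^22^{-m}>0$, a contradiction.

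By Carathéodory's theorem, $N+1$ cells suffice. Apply Lemma A.3(ii) with $t=D^3$, and require $|\sigma-\sigma_*|\le D^2$, which has $\mu$-probability at least $cD^2$. By Lemma A.2, the resulting mixtures lie within $5D$ of $f_A$. Therefore

$$\Phi_A(5D)\lesssim k\cdot k\ln k\cdot(k\sqrt{\ln k})^{r+1}=o(E_k).$$

**Step 7: conclusion.** The set $\{F_0:d_H(f_0,f_A)<D/4\}$ is a weak neighbourhood of $A$. On it, (2.6) and (2.7) give

$$\Phi_{F_0}(D/4)-\Phi_{F_0}(6D)\ge cE_k .$$

Take $n=\lfloor c'E_k/D^2\rfloor$ with $c'$ small. By Theorem 1.1(b), $E_{F_0}\pi(d_H\le D/4\mid X^n)\to0$ as $k\to\infty$, uniformly over this neighbourhood. Steps 4 and 5 give $\ln n\asymp k\ln k$. Hence $D\asymp\varepsilon_n$, with constants depending on $\eta$.

Let $\delta_n=o(\varepsilon_n)$. Let $\mathcal U_j$ be the interior of the set of $F_0$ for which $E_{F_0}\pi(d_H\le\delta_n\mid X^n)\le1/j$ for some $n\ge j$. Every nonempty open subset of $\mathcal M$ contains a law supported on some $[\eta,1]$. That law is a weak limit of combs $A_0$, and hence of the corresponding combs $A$, which belong to $\mathcal U_j$ for large $k$. Thus each $\mathcal U_j$ is dense, and Baire's theorem completes the proof. □

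For geometrically growing parameters the loss is a power of $n$, and it occurs already for a single normal density.

**Theorem 2.2.** *Assume (G), the scale being known or unknown. Then $\varepsilon_n=n^{-1/(2+r)}$ is a uniform rate. If $F_0$ is the point mass at zero, then $E_{F_0}\pi(d_H\le c\varepsilon_n\mid X^n)\to0$ for some $c>0$.*

*Proof.* We first show that $\Phi_{F_0}(\varepsilon)\lesssim\varepsilon^{-r}$. By Lemma A.2(i) and (1.1), there is $G\in\mathcal M$ with $O(\ln(1/\varepsilon))$ atoms and $\|G-F_0\|_0\le\varepsilon$. Choose $m$ with $4^{-m}\asymp\varepsilon$. By Taylor's formula, two laws with the same mean on an interval of length $O(2^{-m})$ differ by $O(\varepsilon)$ in $\|\cdot\|_0$. We may therefore merge the atoms within $2^{1-m}$ of each endpoint into a single atom at their mean.

Let $x$ be one of these at most two merged atoms, and let $u$ be its cell of level $m$. For $m<j\le2m$, consider the cell of level $j-1$ containing $x$. Require that it give a fraction at most $4^{j-2m-1}$ of its mass to the half not containing $x$. Then $\int|t-x|\,dF_u\lesssim4^{-m}$, so $\|F_u-\delta_x\|_0\lesssim\varepsilon$. By Lemma A.3(i), the probability of these requirements is at least

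$$\exp\Big\{-C\sum_{j\le2m}a_j(2m-j+1)\Big\}\ge e^{-C\varepsilon^{-r}}.$$

Now condition on all the $F_u$ of level $m$. Every other atom of $G$ lies between the means of two adjacent $F_u$. It can be replaced, with error $O(\varepsilon)$, by their mixture with the same mean. By Lemma A.3(ii), fitting the resulting weights and the scale adds only $O(\varepsilon^{-r/2}\ln^2(1/\varepsilon))$ to the exponent. This proves the bound, and Theorem 1.1(a) applies.

Let $F_0$ be the point mass at zero, and suppose that $d_H\le\delta$ with $\delta$ small. By the Cauchy–Schwarz inequality, $\int t\,dF=\int x(f_{F,\sigma}-f_0)\,dx\le C\delta$. Let $m$ be the largest integer with $2^{-m}\ge4C\delta$. Then $F([0,2^{-m}))\ge3/4$, so $Y_v\ge3/4$ for the leftmost cell $v$ of level $m-1$. Lemma A.3(i) gives $\Phi_{F_0}(\delta)\gtrsim\delta^{-r}$. Apply Theorem 1.1(b) with $\varepsilon=\varepsilon_n$ and $\delta=c\varepsilon_n$, for $c$ small. □

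For comparison, a Dirichlet process with uniform base measure satisfies $\Phi_{F_0}(\varepsilon)\lesssim\ln^2(1/\varepsilon)$ (Ghosal and van der Vaart, 2001). By Theorem 1.1(a), it has rate $(\ln n)/\sqrt n$ in the present setting. All the rates in Theorems 2.1 and 2.2 are slower. The choice $a_m=m^2$ gives $(\ln n)^{5/2}(n\ln\ln n)^{-1/2}$, and $a_m=8^m$ gives $n^{-1/5}$.

## 3. Convergence rates of posteriors for mixtures with known scale

By (2.2), the estimate (2.1) is sharp for known scale too. Nevertheless, the posterior converges faster than (2.1) suggests, because the prior satisfies a doubling inequality around every $F_0$. The proof uses polynomial majorants, in the tradition of the Chebyshev–Markov–Stieltjes inequalities. It also uses a topological argument on a space of polynomials, an idea taken from the construction of spherical designs by Bondarenko *et al.* (2013).

**Theorem 3.1.** *Assume (P), let the scale be known, and put $\rho_n=(\ln n)^{(r+2)/2}/\sqrt n$. Then $\rho_n\sqrt{\ln\ln n}$ is a uniform rate, and $\rho_n/\sqrt{\ln\ln n}$ is a generic lower bound.*

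*Proof.* **Step 1: the lower bound.** For a comb $A$, (2.2) gives $\Phi_A(k^{-B_0k})\ge cE_k$. By (2.1), $\Phi_A(k^{-bk})\le cE_k/2$ if $b>0$ is small. These two radii are $O(k\ln k)$ doublings apart. Hence some $D$ between them satisfies

$$\Phi_A(D)-\Phi_A(2D)\gtrsim E_k/(k\ln k).$$

The same bound holds for $\Phi_{F_0}(D/2)-\Phi_{F_0}(3D)$ whenever $d_H(f_0,f_A)<D/2$. Take $n=\lfloor c'E_k/(D^2k\ln k)\rfloor$, so that $D\asymp\rho_n/\sqrt{\ln\ln n}$, and conclude as in Step 7 above.

For the upper bound, put $L=\ln n$. By (1.1) and Theorem 1.1(a), it suffices to prove that, for large $n$, all $F_0$ and all $\varepsilon\ge1/n$,

$$\Pi(\|F-F_0\|_0\le2\varepsilon)\le\exp\{CL^{r+2}\ln L\}\;\Pi(\|F-F_0\|_0\le\varepsilon).\tag{3.1}$$

As $\|F-F_0\|_0$ is bounded, we may assume $\varepsilon\le C$. Let $N\asymp L/\ln L$, and let $|\cdot|_*$ be the norm on real polynomials of degree at most $N$, as in Lemma A.6. Put $M=\lceil2\log_2n\rceil$ and $\ell=\lceil4\log_2N\rceil$.

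**Step 2: removing extreme splits.** Call $F$ *regular* if $n^{-C}\le Y_v\le1-n^{-C}$ for all cells of level less than $M$. Let $\tau=n^{-3}$, and consider the map $y\mapsto\tau+(1-2\tau)y$. Apply it to each of these $Y_v$ when $a_v\ge1$, and to the probability integral transform of $Y_v$ when $a_v<1$.

In either case the transformation is injective and multiplies probabilities by at least $1-2\tau$. Since $\inf a_m>0$, it moves $Y_v$ by $O(\tau)$ and takes values in $[n^{-C},1-n^{-C}]$. Altogether $F$ moves by $O(M\tau)$ in total variation, and $(1-2\tau)^{2^M}\ge\frac12$. Therefore

$$\Pi(\|F-F_0\|_0\le2\varepsilon)\le2\,\Pi(\mathcal R),\qquad\mathcal R=\{F\text{ regular}:\|F-F_0\|_0\le3\varepsilon\}.\tag{3.2}$$

**Step 3: an inequality for each polynomial.** Fix $F\in\mathcal R$. For a cell $u$ of level at most $M$, let $\hat u$ be its ancestor $\ell$ levels above, or $[0,1]$ if there is none. For a polynomial $V\ne0$ with complex zeros $\zeta$, counted with multiplicity, define

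$$Z_V(v)=1+\sum_\zeta\frac{|v|}{|v|+\operatorname{dist}(\zeta,v)},\qquad G_u^V=e^{C_2\ell Z_V(\hat u)}F(\hat u)\,F_u ,$$

where $C_2$ is a large absolute constant. The quantity $Z_V(v)$ is continuous in $V\neq0$ and increases with $v$. We claim that, whenever $|V|_*=1$,

$$\int V\,dF_0\le\Gamma+C\varepsilon/N,\qquad\Gamma=\max\Big\{0,\ \max_u\int V\,dG_u^V\Big\}.\tag{3.3}$$

Let $\kappa$ be the modulus of the leading coefficient of $V$, and put

$$\bar V_v=\sup_{t\in v}\ \kappa\prod_\zeta(|t-\zeta|+|v|).$$

Suppose that $v$ has level at most $M-\ell$ and that $V>0$ on a subinterval of $v$ of length $|v|/(4N^2)$. By counting, this subinterval contains a cell $u$, $\ell$ levels below $v$, at distance at least $|u|$ from every zero. For $t'\in u$,

$$\bar V_v\le V(t')\prod_\zeta\Big(1+\frac{2|v|}{|t'-\zeta|}\Big)\le V(t')\,e^{C\ell Z_V(v)}.$$

Taking $C_2\ge C+1$ and integrating with respect to $F_u$, we obtain

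$$F(v)\bar V_v\le N^{-4}\Gamma.\tag{3.4}$$

Call the components of $\{t\in[0,1]:V(t)>0\}$ *bumps*. There are at most $N$ of them; let $\lambda_j$ be their lengths. If some $\lambda_j$ exceeds $N^{-2}$, then (3.4) with $v=[0,1]$ proves (3.3). Assume therefore that all $\lambda_j\le N^{-2}$.

Let $h_j\le1$ be the least power of two that is at least $N^2\lambda_j$. Name the endpoints of the $j$th bump $b_j$ and $z_j$, with $b_j$ at least as close as $z_j$ to the grid $h_j\mathbb Z$. Then $z_j$ is at distance at least $\lambda_j/2$ from the grid. In particular it lies in $(0,1)$ and is a zero of $V$.

Let $v_j$ be the cell of length $h_j$ containing $z_j$. It contains at least half of the bump. It also extends at least $h_j/4$ beyond $z_j$ on the side opposite to $b_j$. Hence

$$|t-b_j|\le(1+4N^{-2})|t-z_j|,\qquad t\notin v_j.\tag{3.5}$$

Define

$$R(t)=\prod_j\frac{t-b_j}{t-z_j},\qquad W=V\,(1-e^{-4/N}R).$$

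An endpoint shared by two bumps is a multiple zero of $V$, so $W$ is a polynomial of degree at most $N$. The function $R$ is negative exactly inside the bumps, so $W\ge V$ on $[0,1]$. In the notation of Lemma A.6, $VR=\prod_j\{\mathrm{Id}+(z_j-b_j)\nabla_{z_j}\}V$. Consequently

$$|W|_*\le(1-e^{-4/N})+\{(1+CN^{-2})^N-1\}\le C/N .$$

Lemma A.6(ii) now gives

$$\int V\,dF_0\le\int W\,dF_0\le\int W\,dF+C\varepsilon/N.\tag{3.6}$$

We bound $\int W\,dF$ separately off and on $\bigcup_jv_j$.

Off this union, (3.5) gives $e^{-4/N}|R|\le1$, so $W\le2V_+$. The cells of level $M$ on which $V>0$ merge into at most $2NM$ cells $u$, and each of these has $\int_uV\,dF\le N^{-4}\Gamma$. On every other cell of level $M$ we have $V\le C2^{-M}$, by Lemma A.6(i).

Next let $v_j$ be maximal under inclusion, and let $t\in v_j$. For each $i$, either (3.5) applies, or $v_i\subseteq v_j$ and $|t-b_i|\le|t-z_i|+|v_j|$. Thus $|W(t)|\le2\bar V_{v_j}$. If $v_j$ has level at most $M-\ell$, then (3.4) gives $\int_{v_j}W\,dF\le2N^{-4}\Gamma$. Otherwise $|W|\le C2^{\ell-M}$ on $v_j$, because $V$ and $VR$ are $C$-Lipschitz and vanish at $z_j$ and $b_j$, respectively.

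Summing these bounds,

$$\int W\,dF\le(4NM+2N)N^{-4}\Gamma+C2^{\ell-M}\le\Gamma+\varepsilon/N .$$

Together with (3.6), this proves (3.3).

**Step 4: one measure for all polynomials.** Let $\varepsilon'=C'\varepsilon/N$, with $C'$ larger than the constant in (3.3). By (3.3) and a partition of unity, there is a continuous map $V\mapsto G(V)$ on the sphere $|V|_*=1$ such that $G(V)$ is a convex combination of $0$ and the $G_u^V$, and

$$\int V\,d(F_0-G(V))<\varepsilon'.\tag{3.7}$$

Extend it to the unit ball by $G(tV)=tG(V)$, $0\le t\le1$.

Suppose that for every $V$ in the ball, some $V'$ in the sphere had $\int V'\,d(F_0-G(V))>\varepsilon'$. By another partition of unity, followed by normalization, $V'$ could be chosen continuously in $V$. Brouwer's theorem would give a fixed point. It would lie on the sphere and contradict (3.7). Hence, for some $V$, the measure $G=G(V)$ satisfies

$$\Big|\int V'\,d(G-F_0)\Big|\le\varepsilon'|V'|_*\qquad\text{for all }V'.$$

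This condition involves only $N+1$ moments of $G$. By Carathéodory's theorem, we may assume that $G$ uses at most $N+2$ cells $u_i$. Lemma A.6(iii) gives $\|G-F_0\|_0\lesssim\varepsilon/N$.

The measure $F+NG$ has density $g=1+\sum_it_i1_{u_i}$ with respect to $F$, where, for a single polynomial $V\neq0$,

$$0\le t_iF(u_i)\le Ne^{C_2\ell Z_V(\hat u_i)}F(\hat u_i).\tag{3.8}$$

Round each $t_i$ down to a multiple of $n^{-2}$, and put $F^g=gF/\int g\,dF$. Then $\|F^g-F_0\|_0\le C\varepsilon/N\le\varepsilon$.

Regularity gives $F(\hat u_i)/F(u_i)\le n^{C\ell}$, so $\ln(1+t_i)\lesssim\ell L$. Thus $g$ belongs to a family, independent of $F$, with at most $e^{CN\ell L}$ members.

**Step 5: the cost of reweighting.** Fix $g$ in this family, and write $g_v=\int g\,dF_v$. The map $F\mapsto F^g$ is injective and leaves the $Y_v$ of level $M$ or more unchanged. It adds $\ln(g_{v_0}/g_{v_1})$ to the logit of each other $Y_v$. This shift depends only on deeper variables, so the Jacobian in logit coordinates is one. In those coordinates the Beta density is proportional to $\{y(1-y)\}^{a_v}$. Hence, for measurable $E$,

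$$\Pi\{F^g:F\in E\}=\int_E\ \prod_v\Big(\frac{g_{v_0}g_{v_1}}{g_v^2}\Big)^{a_v}d\Pi(F).\tag{3.9}$$

We bound the product when $F$ is regular and (3.8) holds. Only strict ancestors of the $u_i$ contribute, and there are at most $N+2$ of them on each level. Since $g_v\le\max\{g_{v_0},g_{v_1}\}$,

$$\ln\frac{g_v^2}{g_{v_0}g_{v_1}}\le\ln\frac{g_v}{\min_vg}\le\ln\Big(1+\sum_{u_i\subsetneq v}\frac{t_iF(u_i)}{F(v)}\Big).$$

At most $(N+2)\ell$ cells $v$ lie strictly between some $u_i$ and $\hat u_i$. For them the right side is $O(\ell L)$. For every other $v$, $u_i\subsetneq v$ implies $\hat u_i\subseteq v$, and (3.8) bounds the right side by $C\ell Z_V(v)$.

Over $N+2$ distinct cells of one level, each zero contributes at most a multiple of a harmonic sum, so $\sum_vZ_V(v)\lesssim N\ln N$. As $a_v\lesssim L^r$, the product in (3.9) is at least

$$\exp\{-CL^r(N\ell^2L+M\ell N\ln N)\}\ge\exp\{-CL^{r+2}\ln L\}.$$

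Let $E_g$ be the set of $F$ for which this last bound holds and $\|F^g-F_0\|_0\le\varepsilon$. By Step 4, the sets $E_g$ cover $\mathcal R$. Apply (3.9) to each of them and sum over the $e^{CN\ell L}\le e^{CL^2}$ choices of $g$. With (3.2), this proves (3.1). □

Under (P), not knowing the scale therefore costs half a power of $\ln n$ in the worst case, up to powers of $\ln\ln n$. Even with known scale, no tree satisfying (P) or (G) attains the minimax rate.

Some questions remain open. The two bounds of Theorem 3.1 differ by a factor $\ln\ln n$. The lower bounds under (P) hold along subsequences of sample sizes. Finally, the truths constructed in Section 2 reach an endpoint of the interval carrying the tree, and faster rates are not excluded for a fixed $F_0$ supported in its interior.

## Appendix A. Auxiliary results

Throughout, $\Sigma=[0.9\sigma_0,1.1\sigma_0]$. For equal variances, comparisons like part (ii) of the first lemma are due to Jia *et al.* (2023).

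**Lemma A.1.** *(i) There is $\varepsilon_0>0$ such that $d_H\le\varepsilon_0$ implies $\sigma\in\Sigma$. There are tests of $f_0$ against $\{f_{F,\sigma}:\sigma\notin\Sigma\}$ with both errors at most $e^{-cn}$ for large $n$.*

*(ii) If $p,q$ are mixtures with mixing laws in $\mathcal M$ and scales in $\Sigma$, then $\int(p-q)^2/p\lesssim d_H^2(p,q)$.*

*Proof.* Under $f_{F,\sigma}$, the probability of $\{X>12\}$ lies between $\Pr(\sigma\xi>12)$ and $\Pr(\sigma\xi>11)$, with $\xi$ standard normal. For $\sigma\notin\Sigma$ it is therefore bounded away from its value under $f_0$. Hoeffding's inequality gives (i).

For (ii), we have $(\ln p)'(x)=-x/\sigma_p^2+O(1)$, and likewise for $q$. Hence $(\ln(q^2/p))'\le C-cx$ for $x>0$. Where $q\le4p$, we have $(p-q)^2/p\le9(\sqrt p-\sqrt q)^2$. Let $(x_0,x_1)$ be a component of $\{x>0:q>4p\}$. Then $q(x_0)\le Cp(x_0)$, and so

$$\int_{x_0}^{x_1}\frac{q^2}{p}\lesssim p(x_0)\min\Big\{x_1-x_0,\frac1{1+x_0}\Big\}\lesssim\int_{x_0}^{x_1}p\le\int_{x_0}^{x_1}(\sqrt p-\sqrt q)^2 .$$

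Sum over the components, and argue symmetrically for $x<0$. □

We use the classical bound on the coefficients of $V=\sum_{j\le N}c_jt^j$:

$$\sum_j|c_j|\le C^N\|V\|_\infty.\tag{A.1}$$

**Lemma A.2.** *Let $\sigma,\sigma'\in\Sigma$, and let $N$ be large.*

*(i) If laws $G,G'$ on $[-1,2]$ have the same first $N$ moments, then $d_H(f_{G,\sigma},f_{G',\sigma})\le N^{-N/5}$.*

*(ii) If each of $G,G'$ has the form $F*\mathcal N_s$ with $F\in\mathcal M$ and $0\le s\le\sigma_0$, and $\deg V\le N$, then*

$$\Big|\int V\,d(G-G')\Big|\le N^{CN}\|V\|_\infty\,d_H(f_{G,\sigma},f_{G',\sigma}).$$

*(iii) For any laws $G,G'$, $d_H(f_{G,\sigma},f_{G',\sigma'})\le\|G-G'\|_{TV}^{1/2}+C|\sigma-\sigma'|$.*

*Proof.* We have $\|\phi_\sigma^{(j)}\|_1\le\sigma^{-j}\sqrt{j!}$. Taylor's formula therefore bounds the $L^1$ distance in (i) by $2(2/\sigma)^{N+1}/\sqrt{(N+1)!}$. This suffices, since $d_H^2\le\|\cdot\|_1$.

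For (ii), replace each monomial of $V$ by the corresponding Hermite polynomial. This gives a polynomial $\psi$ with $\phi_\sigma*\psi=V$ and, by (A.1), coefficients at most $N^{CN}\|V\|_\infty$. If $f,f'$ are the two mixtures, then

$$\Big|\int V\,d(G-G')\Big|=\Big|\int\psi\,(f-f')\Big|\le d_H(f,f')\Big\{2\int\psi^2(f+f')\Big\}^{1/2}.$$

The moments of $f$ and $f'$ up to order $2N$ are at most $N^{CN}$, which proves (ii).

Part (iii) follows from $d_H^2\le\|\cdot\|_1$, convexity of $d_H^2$, and $d_H(\phi_\sigma,\phi_{\sigma'})\lesssim|\sigma-\sigma'|$. □

**Lemma A.3.** *Assume (P) or (G), and let $0<t\le1/2$.*

*(i) If $Y\sim\mathrm{Beta}(a,a)$ with $a\ge\inf_ma_m$, then $\Pr(\min\{Y,1-Y\}\le t)\le(Ct)^a$ and $\Pr(Y\ge3/4)\le Ce^{-ca}$. Every subinterval of $[0,1]$ of length $t$ has probability at least $t^{Ca}$.*

*(ii) Condition on the laws $F_u$ of level $m$. If $(q_u)$ is a probability vector with at most $N$ nonzero entries, then $\|F-\sum q_uF_u\|_{TV}\le2mt$ with conditional probability at least $\exp\{-CN\ln(1/t)\sum_{j\le m}a_j\}$.*

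*Proof.* By Stirling's formula, the density of $Y$ is of order $\sqrt a\,4^a\{y(1-y)\}^{a-1}$. This gives the two upper bounds. The lower bound follows by integrating over the middle third of the interval.

For (ii), the $Y_v$ of level less than $m$ are independent of the conditioning. At most $N$ cells on each level have positive $q$-mass. For each of them, require $Y_v$ to be within $t$ of the corresponding splitting ratio of $q$. The two random descents of the tree can then be coupled to disagree with probability at most $mt$. Now apply (i). □

The next proof uses the square of the polynomial vanishing on the support, as in Lindsay (1989).

**Lemma A.4.** *Under (P), there are $B_0,c>0$ such that (2.2) holds for every comb, when $k$ is large.*

*Proof.* Let $d_H(f_{F,\sigma_0},f_A)\le\varepsilon=k^{-B_0k}$, and write $\rho(t)=\operatorname{dist}(t,S)$. Lemma A.2(ii), applied to $P^2$, and (2.4) give $\int\rho^2\,dF\le k^{Ck}\varepsilon$.

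The Lagrange polynomial of $\theta_i$ for the nodes $S$ has supremum and Lipschitz constant at most $k^{Ck}$ on $[0,1]$. It thus differs by at most $k^{Ck}\rho$ from the indicator of the set $S_i$ of points whose nearest node is $\theta_i$. Applying Lemma A.2(ii) to it, we find for large $B_0$ that

$$F(S_i)\ge k^{-2}/2,\qquad F(\rho\ge k^{-k}/3)\le k^{-2k}.$$

Write $k=2^p$ and let $p<m\le pk$. Every $\theta_i$ is at distance at least $2^{-m}/3\ge k^{-k}/3$ from $2^{-m}\mathbb Z$. Let $v$ be the cell of level $m-1$ containing $\theta_i$. The half containing $\theta_i$ has mass at least $k^{-2}/4$, and the other half has mass at most $k^{-2k}$. Hence $\min\{Y_v,1-Y_v\}\le k^{-k}$.

There are at least $k/2$ such cells on each level. By independence and Lemma A.3(i), the probability in (2.2) is at most

$$\prod_{p<m\le pk}(Ck^{-k})^{ka_m/2}\le e^{-cE_k}.\qquad\square$$

**Lemma A.5.** *Let $0<s\le1/(2k)$ and $I(s)=\bigcup_{k/4\le i<3k/4}[\theta_i,\theta_i+s]$. There is an absolute constant $C_1$ such that, for integers $J\ge1$ and $\deg V\le Jk$,*

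$$\|V\|_\infty\le e^{C_1Jk}(3J/s)^{3J}\int_{I(s)}|V(t)|\,dt .$$

*Proof.* For $0\le y\le s/(3J)$, interpolate $V$ at the $3Jk/2$ nodes $\theta_i+js/(3J)+y$, $0\le j<3J$. The product of the distances from a node with index $i$ to all the others is at least

$$\Big(\frac s{3J}\Big)^{3J-1}\prod_{i'\ne i}\Big(\frac{|i-i'|}{2k}\Big)^{3J}\ge\Big(\frac s{3J}\Big)^{3J-1}e^{-C_1Jk}.$$

The numerators in Lagrange's formula are at most one on $[0,1]$. Average the resulting bound over $y$. □

**Lemma A.6.** *For large $n$ there is an integer $N\asymp\ln n/\ln\ln n$ such that, for each $F_0$, the real polynomials of degree at most $N$ carry a norm $|\cdot|_*$ with the following properties.*

*(i) $\|V\|_\infty+\|V'\|_\infty\le C|V|_*$.*

*(ii) If $F\in\mathcal M$, $\varepsilon\ge1/n$ and $\|F-F_0\|_0\le3\varepsilon$, then $|\int V\,d(F-F_0)|\le3\varepsilon|V|_*$.*

*(iii) If $G$ is a positive measure on $[0,1]$ and $|\int V\,d(G-F_0)|\le\varepsilon'|V|_*$ for all $V$, with $\varepsilon'\le1$, then $\|G-F_0\|_0\le2\varepsilon'+3n^{-2}$.*

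*(iv) For $z\in[0,1]$, the operator $\nabla_zV(t)=\{V(t)-V(z)\}/(t-z)$ has norm at most $C$.*

*Proof.* Write $\phi=\phi_{\sigma_0}$, and let $\|\psi\|$ be the norm of $L^2(f_0)$. By the Cauchy–Schwarz inequality, $\phi*\psi$ is entire and $|\phi*\psi(\zeta)|\le Ce^{C|\zeta|^2}\|\psi\|$. Cauchy's estimate on $|\zeta|=\sqrt N$ shows that its Taylor polynomial of degree $N$ approximates it within $(C/N)^{N/2}\|\psi\|$ on $|\zeta|\le2$. Choose $N$ so that $(C/N)^{N/2}\le n^{-2}$, and define

$$|V|_*=\inf_\psi\Big\{\|\psi\|+n^2\sup_{|\zeta|\le2}|V-\phi*\psi|\Big\}.$$

Then $\sup_{|\zeta|\le2}|V|\le C|V|_*$, which gives (i). Part (ii) follows from

$$\|\Delta\|_0=\sup_{\|\psi\|\le1}\int(\phi*\psi)\,d\Delta .$$

In (iii), the choice $V=1$ shows that $G$ has mass at most two. For $\|\psi\|\le1$, the Taylor polynomial $V$ of $\phi*\psi$ has $|V|_*\le2$. The last display then gives (iii).

For (iv), the maximum principle shows that $\nabla_z$ has norm at most two for the supremum on $|\zeta|\le2$. It remains to write $\nabla_z(\phi*\psi)=\phi*\chi$ with $\|\chi\|\lesssim\|\psi\|$. Subtracting from $\psi$ a constant of size $O(\|\psi\|)$, we may assume that $\phi*\psi(z)=0$. Put

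$$\chi(x)=\frac1{\sigma_0^2\phi(x-z)}\int_x^\infty\psi(y)\phi(y-z)\,dy=\frac{-1}{\sigma_0^2\phi(x-z)}\int_{-\infty}^x\psi(y)\phi(y-z)\,dy .$$

Since $(\ln f_0)'(x)=-x/\sigma_0^2+O(1)$, for $0\le x\le y$ or $y\le x\le0$ we have

$$\frac{\phi(y-z)\sqrt{f_0(x)}}{\phi(x-z)\sqrt{f_0(y)}}\le\exp\Big\{-\frac{(y-x)^2}{4\sigma_0^2}+C|y-x|\Big\}.$$

By Young's inequality, $\|\chi\|\lesssim\|\psi\|$ and $\chi\sqrt{f_0}$ is bounded. Integration by parts gives $\phi*\psi(t)=(t-z)\,\phi*\chi(t)$, as required. □
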